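\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cQ{\mathcal{Q}}
\def\sK{\mathsf{K}}
\def\eps{\epsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks[4]

\title{\LARGE\bf Closed-Loop Error Estimates for the Kernel Density Gain in the Feedback Particle Filter on the Torus: A Sharp Criterion on the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
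The gain of the feedback particle filter (FPF) can be computed from a kernel density estimator of the $N$ particles. The known error estimates for this method assume independent particles. We analyze the running filter, in which the gain moves the particles it is computed from. The setting is a smooth model on the $d$-dimensional torus with constant signal noise $\sigma>0$, a radial Schwartz kernel $\rho$ of order $s$, and a bandwidth $N^{-\beta}$ with $0<\beta<1/(d+2)$. Put $\gamma=\max\hat\rho(\hat\rho-1)$. As long as the exact gain satisfies $\gamma|K|^2<\sigma^2$, the density estimator and the gain converge uniformly at the rate for independent samples, up to a factor $N^{o(1)}$. On any time interval in which $\gamma|K|^2>\sigma^2$ somewhere, the density estimator converges in no H\"older norm, and at no algebraic rate in the uniform norm. For the flux form of the gain, the optimal bandwidth and an initial gain above the threshold, the control input diverges, and a smooth conditional expectation incurs an error of at least $N^{-\frac1{2s+d}-o(1)}$ at some time. In this setting, the rate $N^{-\frac s{2s+d}+o(1)}$ therefore holds for all models if and only if $0\le\hat\rho\le1$.
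\end{abstract}

\section{Introduction}\label{sec-1}

Consider the nonlinear filtering (NLF) problem
\begin{equation}\label{eq-NLF}
\left\{\begin{aligned}
dX_t&=g(X_t)dt+\sigma dB_t,\\
dZ_t&=h(X_t)dt+dW_t,
\end{aligned}\right.
\end{equation}
with state in $\T^d=\R^d/\mathbb Z^d$, observation in $\R^m$, and independent standard Wiener processes $B$ and $W$. Let $p_t$ be the conditional density of $X_t$ given the observations. We write $\mu(f)$ for the integral of $f$ against a measure or density $\mu$.

The feedback particle filter (FPF) \cite{YMM,YLMM} represents $p_t$ by the empirical measure $\mu_t=\frac1N\sum_i\delta_{X^i_t}$ of the controlled particles
\begin{equation}\label{eq-FPF}
dX^i_t=(g+u^N_t)(X^i_t)dt+\sigma dB^i_t+K^N_t(X^i_t)dZ_t.
\end{equation}
To a density $q$ one associates a gain, with columns $K_1,\dots,K_m$, and a control by
\begin{align}
&\operatorname{div}(qK_j)=-(h_j-q(h_j))q,\label{eq-BVP}\\
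&u=\frac12\sum_{j=1}^m\big[(K_j\cdot\nabla)K_j-(h_j+q(h_j))K_j\big].\label{eq-u}
\end{align}
The exact pair $(K_t,u_t)$ corresponds to $q=p_t$, which is unknown. Wang, Sun and Luo \cite{WSL} use instead the kernel density estimator
\begin{equation}\label{eq-KDE}
q_t=\rho_\eps*\mu_t,\qquad\rho_\eps=\eps^{-d}\rho(\cdot/\eps).
\end{equation}
They solve the boundary value problem (BVP) \eqref{eq-BVP} for the flux $q_tK^N_t$ and divide by $q_t$. On the real line they prove that the kernel step has flux error $O(N^{-s/(2s+1)})$ for all kernels of order $s$, \emph{provided the particles are independent samples of $p_t$}.

That hypothesis holds only at $t=0$. The error estimates for the diffusion map gain in \cite{TMM} also assume independent samples. For the interacting system, \cite{TM} treats linear models, and \cite{PS} derives a mean-field limit for the diffusion map gain at fixed bandwidth, without the derivative term in \eqref{eq-u}. See \cite{Survey} for a survey. When $\eps\to0$, \eqref{eq-FPF} is a moderately interacting system in the sense of Oelschl\"ager \cite{O}. Such systems have been studied with a common noise whose coefficient is prescribed, for instance in \cite{KOS}. Here that coefficient depends on the local particle density, so the feedback enters the error equation at leading order.

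This paper determines when the estimate of \cite{WSL} survives in closed loop. The answer involves the Fourier transform $\hat\rho(k)=\int e^{-ik\cdot y}\rho(y)dy$ through the number
\begin{equation}\label{eq-gamma}
\gamma:=\max_k\hat\rho(k)\big(\hat\rho(k)-1\big)\ge0.
\end{equation}
For smooth models, radial Schwartz kernels, exactly solved BVPs and $\eps=N^{-\beta}$ with $0<\beta<1/(d+2)$, the contributions are as follows.
\begin{enumerate}
\item[1)] While $\gamma\|K_t\|_\infty^2<\sigma^2$, the density estimator and the gain have uniform error at most $N^{o(1)}(\eps^s+(N\eps^d)^{-1/2})$ (Theorem \ref{thm-1}).
\item[2)] The threshold is sharp. On every time interval where it is exceeded, $q_t$ converges to $p_t$ in no H\"older norm, and at no algebraic rate in the uniform norm (Theorem \ref{thm-2}).
\item[3)] Suppose it is exceeded at $t=0$, the gain has the flux form, and $\beta\ge1/(2s+d)$. Then the average gain error over the particles reaches $N^{-o(1)}$, the control diverges, and the error in a smooth conditional expectation reaches $\eps N^{-o(1)}$, whatever the order of the kernel (Theorem \ref{thm-3}).
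\end{enumerate}
So the kernels that retain their rate on all models are exactly those with $0\le\hat\rho\le1$ (Corollary \ref{cor}). For a nonnegative kernel this means positive definiteness. The Gaussian kernel of the experiments in \cite{WSL} passes the test. Close smooth approximations of the Epanechnikov kernel fail it.

Negative Fourier modes of an interaction kernel are known to cause clustering in soft matter \cite{Likos} and pairing in smoothed particle hydrodynamics \cite{DA}. In the FPF, the term $-\hat\rho$ in \eqref{eq-gamma} has the same origin, while $\hat\rho^2$ comes from the observation noise. To pass from linear to nonlinear instability we follow the fastest growing mode, as in \cite{GS,G}. We apply this idea to the difference of two copies of the filter, so that the law of the particles at the onset of the instability is not needed.

Section \ref{sec-2} fixes the assumptions and the norms. Section \ref{sec-3} derives the error equation and proves the theorems. Section \ref{sec-4} applies them to specific kernels, and Section \ref{sec-5} lists what remains open.

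\section{Preliminary}\label{sec-2}

\subsection{The model, the kernel and the gain}

The following assumptions hold throughout. The functions $g,h$ and the prior density $p_0>0$ are smooth, and $\sigma>0$ is a constant. We call $(g,h,\sigma,p_0)$ a \emph{model}, and fix a horizon $T$. The $X^i_0$ have density $p_0$, the $B^i$ are standard Wiener processes, and all of these are independent of each other and of \eqref{eq-NLF}. The kernel is a real radial Schwartz function with $1-\hat\rho(k)=O(|k|^s)$ for an integer $s\ge2$. It may change sign. We put
\[
\eps=N^{-\beta},\quad\nu=(N\eps^d)^{-1/2},\quad\delta=\eps^s+\nu,
\]
with $0<\beta<1/(d+2)$. Then $\delta/\eps\to0$ algebraically. This is the range in which $\nabla q_0$, which \eqref{eq-u} needs, is consistent. It contains the optimal exponent $\beta=1/(2s+d)$.

The BVP has many solutions. We allow either of two rules $q\mapsto\sK[q]$.
\begin{enumerate}
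\item[1)] The \emph{flux rule} is $\sK[q]=F[q]/q$, where $F_j[q]=\nabla(-\Delta)^{-1}[(h_j-q(h_j))q]$. It is the periodic form of the rule in \cite{WSL} without spectral truncation; see also \cite{CX}.
\item[2)] The \emph{gradient rule} \cite{YLMM} requires each column of $\sK[q]$ to be a gradient.
\end{enumerate}
Set $K_t=\sK[p_t]$ and $K^N_t=\sK[q_t]$, and define $u_t,u^N_t$ by \eqref{eq-u}. Matrices carry the operator norm.

For $0<\alpha<1$, let $\cQ_{\alpha,A}$ be the set of smooth densities with $q\ge1/A$ and $\|q\|_{C^\alpha}\le A$. On this set both rules satisfy
\begin{equation}\label{eq-Schauder}
\begin{aligned}
\|\sK[q]-\sK[\tilde q]\|_{C^\alpha}&\le C\|q-\tilde q\|_{C^\alpha},\\
\|\sK[q]\|_{C^{j,\alpha}}&\le C_j\|q\|_{C^{j,\alpha}},\quad j\ge0.
\end{aligned}
\end{equation}
These are the Schauder estimates for equations in divergence form \cite{GT}. The linear dependence in the second line follows by differentiating the equation and using, inductively, $\|q\|_{C^{i,\alpha}}\|q\|_{C^{j-i,\alpha}}\le C\|q\|_{C^\alpha}\|q\|_{C^{j,\alpha}}$.

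The coefficients of \eqref{eq-FPF} are smooth in the particle positions while $\min q_t>0$. Hence there is a unique strong solution until this fails, which never happens if $\rho>0$. From that time on all errors are defined to be $+\infty$.

The proofs use the reference measure $\Q$ on $[0,T]$, under which $Z$ is a Wiener process independent of all $(X^i_0,B^i)$ \cite{BC}. It is equivalent to $\P$ with a density independent of $N$, so the two measures have the same sequences of events of vanishing probability. Let $(\cF_t)$ be the usual filtration of the initial particles and the driving processes.

The function $e^{-Z_t\cdot h}p_t$ is proportional to the solution of a uniformly parabolic equation with smooth coefficients in $x$. Thus, almost surely, $p_t>0$ and $t\mapsto p_t$ is $\frac13$-H\"older in every $C^j$. For any $\eta>0$ we can therefore choose constants $A_j$ and a stopping time $\theta_p\le T$ of $Z$, with $\Q(\theta_p<T)\le\eta$, such that before $\theta_p$
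\begin{equation}\label{eq-loc}
\begin{gathered}
p_t\ge1/A_0,\qquad\|p_t\|_{C^j}\le A_j\ \ (j\ge0),\\
\|p_t-p_{t'}\|_{C^1}\le A_0|t-t'|^{1/3}.
\end{gathered}
\end{equation}
It suffices to prove each theorem on $\{\theta_p=T\}$.

\subsection{Local norms and a priori estimates}

We identify measures on $\T^d$ with periodic measures on $\R^d$. Periodic test functions are integrated over $\T^d$, and decaying ones over $\R^d$. For a Schwartz function $\phi$ put $\phi^x=\eps^{-d}\phi((\cdot-x)/\eps)$. For integers $b\ge d+1$ define
\begin{align*}
|\phi|_b&=\max_{j\le b}\sup_y(1+|y|)^b|\nabla^j\phi(y)|,\\
\|f\|_b&=\max_{j\le b}\eps^j\|\nabla^jf\|_\infty,\\
\|w\|_{-b}&=\sup\{|w(\phi^x)|:x\in\R^d,\ |\phi|_b\le1\}.
\end{align*}
Write $Sw=\rho_\eps*w$ and $R=I-S$. Then $\|Sw\|_{b'}+\|Rw\|_{-b}\le C\|w\|_{-b}$ for every $b'$, and $\|Rp_t\|_b\le C\eps^s$ before $\theta_p$. A partition of unity at scale $\eps$ and the embedding $W^{d,1}\subset L^\infty$ give
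\begin{equation}\label{eq-pair}
|w(f)|\le C\|w\|_{-b}\sum_{j\le b+d}\eps^j\|\nabla^jf\|_{L^1}.
\end{equation}

We use a moment version of the stochastic domination of \cite{EKY}. For random $\xi$ and deterministic $Y\ge N^{-C}$, write $\xi\prec Y$, or $\xi=O_\prec(Y)$, if
\[
\|\xi\|_{L^n(\Q)}\le C_{n,a}N^aY\quad\text{for all }n\ge1,\ a>0.
\]
This relation is preserved by sums, products and powers of $\log N$. Two further rules handle suprema.
\begin{enumerate}
\item[(S1)] Suppose $\xi(\zeta)\prec Y$ uniformly for $\zeta$ in a box of fixed dimension and polynomial size, and $\|\xi(\zeta)-\xi(\zeta')\|_{L^n}\le C_nN^C|\zeta-\zeta'|^{1/4}$. Then $\sup|\xi|\prec Y$. This follows from a polynomially fine grid and Kolmogorov's criterion.
\item[(S2)] Suppose $\sup_{t,x}|w_t(\phi^x)|\prec Y|\phi|_b$ uniformly in $\phi$. Then $\sup_t\|w_t\|_{-b'}\prec Y$ for some $b'$. To see this, expand $\phi$ in Hermite functions. Their $|\cdot|_b$-norms grow polynomially in the index, while the coefficients of a function with $|\phi|_{b'}\le1$ decay at any prescribed polynomial rate if $b'$ is large.
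\end{enumerate}
We apply (S1) to sample means and stopped integrals whose integrands and first parameter derivatives are polynomially bounded. Its continuity hypothesis then follows from the Burkholder--Davis--Gundy (BDG) inequality. For example, Rosenthal's inequality and these rules give, for large $b$,
\begin{equation}\label{eq-init}
\|\mu_0-p_0\|_{-b}\prec\nu.
\end{equation}

Fix $t_-\in[0,T)$, $\alpha$ and a large $A$. Call a stopping time $\theta\le\theta_p$ \emph{regular} if $q_t,p_t\in\cQ_{\alpha,A}$ for $t_-\le t<\theta$. Given such a time, all suprema in $t$ are restricted to $[t_-,\theta)$, an empty supremum is zero, and all time integrals are stopped at $\theta$. Constants do not depend on $N$. Put
\[
\kappa=\eps^{\alpha/4}.
\]

\begin{lemma}[A priori estimates]\label{lem-reg}
Let $\theta$ be regular. The following hold on $[t_-,\theta)$ for all $b$ and $a>0$.

(i) $\|\mu_t\|_{-b}+\|q_t\|_b\le C$, and this uses only a bound on $\|q_t\|_\infty$. Also $\|K^N_t\|_{C^\alpha}\le C$ and $\|\eps\nabla K^N_t\|_b+\|\eps u^N_t\|_b\le C\kappa$.

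(ii) If $\tilde q$ is $p_t$, or another estimator \eqref{eq-KDE} in $\cQ_{\alpha,A}$, then both $\|q_t-\tilde q\|_b$ and $\|K^N_t-\sK[\tilde q]\|_b$ are at most $CN^a\|q_t-\tilde q\|_\infty+CN^{-2}$.

(iii) Let $\eps\le\ell\le1$, $N^{-2}\le\Delta\le\eps^2\log^6N$ and $\phi_\ell=\ell^{-d}\phi(\cdot/\ell)$. With suprema over $|t-t'|\le\Delta$,
\begin{gather}
\sup\|\phi_\ell*(\mu_t-\mu_{t'})\|_\infty\prec\ell^{-1}\sqrt\Delta\,|\phi|_{d+3},\label{eq-incr}\\
\sup\big(\|q_t-q_{t'}\|_\infty+\|K^N_t-K^N_{t'}\|_\infty\big)\prec\kappa.\label{eq-slow}
\end{gather}
\end{lemma}

The proof is in the appendix.

\section{The closed loop and its error estimates}\label{sec-3}

\subsection{The error equation}

Define
\begin{align*}
\cC(q,f)&=q\big((h-q(h))f\big)\in\R^m,\\
\cD f&=u^N\cdot\nabla f+\tfrac12K^N(K^N)^\top:\nabla^2f,\\
dM_t(f)&=\frac\sigma N\sum_i\nabla f(X^i_t)\cdot dB^i_t,
\end{align*}
where a decaying $f$ is periodized in the last line.

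\begin{lemma}[Exact identity]\label{lem-id}
For smooth $f$,
\begin{align}
d\mu(f)={}&\mu\big(g\cdot\nabla f+\tfrac{\sigma^2}2\Delta f\big)dt\notag\\
&+\cC(q,f)\cdot(dZ-q(h)dt)+dM(f)\label{eq-id}\\
&+R\mu(\cD f)dt+R\mu\big((K^N)^\top\nabla f\big)\cdot dZ.\notag
\end{align}
\end{lemma}
\begin{proof}
Apply It\^o's formula and write $\mu=q+R\mu$ in the feedback terms. The BVP gives $q(K^N_j\cdot\nabla f)=\cC_j(q,f)$. Using it again with $K^N_j\cdot\nabla f$ in place of $f$ gives
\begin{align*}
q(\cD f)&=\tfrac12\sum_jq\big([(h_j-q(h_j))-(h_j+q(h_j))]K^N_j\cdot\nabla f\big)\\
&=-q(h)\cdot\cC(q,f).\qedhere
\end{align*}
\end{proof}

The Kushner--Stratonovich equation for $p$ is \eqref{eq-id} with $\mu=q=p$ and without the terms containing $M$ or $R\mu$.

For a matrix $G\in\R^{d\times m}$ define
\begin{equation}\label{eq-symbol}
\Lambda_G(k)=\tfrac12|G^\top k|^2\hat\rho(k)(\hat\rho(k)-1)-\tfrac12\sigma^2|k|^2.
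\end{equation}
We will see that $\eps^{-2}\Lambda_G(k)$ is the growth rate of an error of frequency $k/\eps$ at a point where the gain is $G$. Since $\rho$ is radial,
\begin{equation}\label{eq-sign}
\sup_{k\ne0}2\Lambda_G(k)/|k|^2=\gamma|G|^2-\sigma^2.
\end{equation}
For $\tau\ge0$ and $z\in\R^m$, let $E_G(\tau,z)$ be the Fourier multiplier with symbol
\[
\exp\big(\tau\Lambda_G(k)+i(1-\hat\rho(k))\,k\cdot Gz\big).
\]
If $G$ is bounded and $\Lambda_G\le\lambda$ on $\operatorname{supp}\hat\phi$, differentiation of the symbol gives
\begin{equation}\label{eq-E}
|E_G(\tau,z)\phi|_b\le C(1+\tau+|z|)^be^{\lambda\tau}|\phi|_{b'}
\end{equation}
for some $b'=b'(b)$.

A \emph{window} is a deterministic interval $[t_0,t_1]$ with $t_0\ge t_-$ and length at most $\eps^2\log^6N$. On it we put $\tau=(t-t_0)/\eps^2$ and $\tau_1=(t_1-t_0)/\eps^2$. The \emph{frozen gain} $G(x)$ is $K^N_{t_0}(x)$; if $t_0=0$, we also allow $G=K_0$. Statements about a window are made on $\{\theta>t_0\}$. We study $w=\mu-\tilde\mu$ in two cases.
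\begin{enumerate}
\item[(P)] $\tilde\mu=\tilde q=p$ is the posterior, and $\tilde M=0$.
\item[(C)] $\tilde\mu$ is a copy of the filter. It equals $\mu$ up to $t_0$, and afterwards uses the same $Z$ and new independent noises $\tilde B^i$. The time $\theta$ is regular for both copies, and $\sup\|R\tilde\mu\|_{-b_0}\prec\kappa$ on the window for some $b_0$.
\end{enumerate}

\begin{lemma}[Local representation]\label{lem-rep}
Let $\lambda\ge0$ be bounded and $\cF_{t_0}$-measurable. Let $\phi$ be a real Schwartz function with $\Lambda_{G(x)}\le\lambda$ on $\operatorname{supp}\hat\phi$ for all $x$. Suppose $\sup e^{-\lambda\tau}\|w_t\|_{-b}\prec Y$ on the window, where $Y\ge\nu$. Put
\[
\phi_{t'}=E_{G(x)}\Big(\frac{t-t'}{\eps^2},\frac{Z_t-Z_{t'}}\eps\Big)\phi.
\]
Then, for $t<\theta$ in the window,
\begin{equation}\label{eq-rep}
w_t(\phi^x)=w_{t_0}(\phi^x_{t_0})+\cM_t(x)+\cE_t(x),
\end{equation}
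where $\cM_t(x)=\int_{t_0}^td(M-\tilde M)_{t'}(\phi^x_{t'})$. Outside an event that does not depend on $\phi$ and has probability $O(N^{-D})$ for every $D$,
\begin{align*}
\sup_{t,x}e^{-\lambda\tau}|\cM_t(x)|&\prec\nu|\phi|_{b'},\\
\sup_{t,x}e^{-\lambda\tau}|\cE_t(x)|&\prec(\kappa Y+\eps^s)|\phi|_{b'}
\end{align*}
for some $b'$. In case (C) the term $\eps^s$ is absent.
\end{lemma}

The integral $\cM$ is taken in the filtration enlarged by the whole path of $Z$, in which the particle noises remain Wiener processes. The exceptional event is harmless in bounds on $w$, because $\|w_t\|_{-b}\le C$.

\begin{proof}
We may increase $b$. Fix $x$ and write $G=G(x)$. By Lemma \ref{lem-id},
\begin{align*}
dw(f)={}&\big[w(\tfrac{\sigma^2}2\Delta f)+Rw(\tfrac12GG^\top:\nabla^2f)+\cE^0(f)\big]dt\\
&+\big[Rw(G^\top\nabla f)+\cE^1(f)\big]\cdot dZ+d(M-\tilde M)(f),
\end{align*}
where
\begin{align*}
\cE^0(f)={}&w(g\cdot\nabla f)+Rw(\cD f-\tfrac12GG^\top:\nabla^2f)\\
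&-q(h)\cdot\cC(q,f)+\tilde q(h)\cdot\cC(\tilde q,f)+r^0,\\
\cE^1(f)={}&Rw((K^N-G)^\top\nabla f)+\cC(q,f)-\cC(\tilde q,f)+r^1.
\end{align*}
In case (P), $r^0=Rp(\cD f)$, $r^1=Rp((K^N)^\top\nabla f)$ and $q-\tilde q=Sw-Rp$. In case (C), $r^0=R\tilde\mu((\cD-\tilde\cD)f)$, $r^1=R\tilde\mu((K^N-\tilde K^N)^\top\nabla f)$ and $q-\tilde q=Sw$.

We claim that there is $\xi\prec\kappa$ such that, for all $t,x$ and all Schwartz $\psi$,
\begin{multline}\label{eq-rem}
\eps^2|\cE^0(\psi^x)|+\eps|\cE^1(\psi^x)|\\
\le\big[\xi(\|w_t\|_{-b}+N^{-2})+C\eps^s\big]|\psi|_{b+3}.
\end{multline}
By Lemma \ref{lem-reg}, together with \eqref{eq-init} if $G=K_0$, the function $y\mapsto K^N_t(x+\eps y)-G$ and its derivatives are $O_\prec(\kappa)(1+|y|)$, uniformly in $t,x,y$. Also $\|\eps u^N\|_b\le C\kappa$. This bounds the terms containing $Rw$. The terms containing $g$ or $\cC$ have fewer derivatives of $\psi^x$, and so gain a factor $\eps$. In case (P), $Rp$ contributes $C\eps^s$. In case (C), Lemma \ref{lem-reg}(ii) bounds the differences of the coefficients by $CN^a\|w\|_{-b}+CN^{-2}$, and $R\tilde\mu$ supplies the factor $\kappa$. This proves \eqref{eq-rem}, without $\eps^s$ in case (C).

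Now replace $(Z_t-Z_{t'})/\eps$ in $\phi_{t'}$ by $z-(Z_{t'}-Z_{t_0})/\eps$, with $z$ deterministic. Then $f_{t'}=\phi^x_{t'}$ is adapted, with martingale differential $-RG^\top\nabla f_{t'}\cdot dZ$. Apply It\^o's formula to $w_{t'}(f_{t'})$. The principal $dZ$ terms cancel. With $c=|G^\top k|^2$ and $r=1-\hat\rho(k)$, the principal $dt'$ terms have the symbol $\eps^{-2}$ times
\[
\big(-\tfrac12\sigma^2|k|^2-\tfrac12cr\big)+\big(-\Lambda_G(k)-\tfrac12cr^2\big)+cr^2=0.
\]
The three summands come from the drift of $w$, the drift of $f$ and their covariation. Apart from $M-\tilde M$, what remains is
\[
\int\Big[\cE^0(f_{t'})-\sum_j\cE^1_j(RG_j\cdot\nabla f_{t'})\Big]dt'+\int\cE^1(f_{t'})\cdot dZ.
\]
For $|z|\le\log^5N$, this has the asserted size by \eqref{eq-E}, \eqref{eq-rem} and BDG. By Lemma \ref{lem-reg}(i), the quadratic variation of $M(\psi^x)$ has rate at most $C\nu^2\eps^{-2}|\psi|^2_{d+1}$, which bounds the noise term.

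By (S1), both bounds are uniform in $(t,x,z)$. We may therefore substitute $z=(Z_t-Z_{t_0})/\eps$ in the continuous versions. The exceptional event is that this vector exceeds $\log^5N$ in norm somewhere in the window.
\end{proof}

Write $\chi(\eps D)$ for the Fourier multiplier with symbol $\chi(\eps k)$. Put $t_*=0$ if $t_-=0$, and $t_*=t_-+\eps^2\log^5N$ otherwise.

\begin{lemma}[Damped frequencies]\label{lem-damp}
Let $\theta$ be regular and $w=\mu-p$.

(i) Let $\chi$ be real, even and smooth, with each derivative, including the zeroth, bounded by a power of $\log N$. Suppose $\Lambda_{K^N_t(x)}\le-\log^{-3}N$ on $\operatorname{supp}\chi$ for all $x$ and $t\in[t_-,\theta)$. If $\sup\|w_t\|_{-b}\prec Y$ with $Y\ge\nu$, then for some $b'$
\[
\sup_{t\ge t_*}\|\chi(\eps D)w_t\|_{-b'}\prec\delta+\kappa Y.
\]

(ii) For some $b_0$, $\sup_{t\ge t_*}\|R\mu_t\|_{-b_0}\prec\kappa$.
\end{lemma}
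\begin{proof}
(i) Take polynomially many windows of length $2\eps^2\log^5N$, such that every $t\ge t_*$ lies in the second half of one, or in one that starts at $0$. Apply Lemma \ref{lem-rep} to $\chi(D)\phi$ with $\lambda=0$. In a second half, the initial term in \eqref{eq-rep} carries the factor $e^{-\log^2N}$, by \eqref{eq-E}. If $t_0=0$, it is $O_\prec(\nu)$ by \eqref{eq-init}. Conclude with (S2).

(ii) Choose $\eta_0<\frac12$ such that $|K^N|^2|\hat\rho(\hat\rho-1)|\le\sigma^2/2$ whenever $|\hat\rho|\le\eta_0$. Let $\chi$ be a smooth function of $\hat\rho$, equal to $1$ for $|\hat\rho|\le\eta_0/2$ and to $0$ for $|\hat\rho|\ge\eta_0$. Its support avoids a neighborhood of $k=0$, so (i) applies with $Y=1$. Together with the bound on $Rp$, this controls $R\chi(\eps D)\mu$.

The remaining part of $R\mu$ is $\psi_\eps*q$, where $\hat\psi=(1-\hat\rho)(1-\chi)/\hat\rho$. Here $\psi$ is Schwartz and has integral zero. Since $\|q\|_{C^\alpha}\le A$, this part is $O(\eps^\alpha)$.
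\end{proof}

Part (ii) verifies the last requirement in (C) whenever $t_0\ge t_*$.

\begin{lemma}[Growing frequencies]\label{lem-grow}
Consider case (C) with $t_0\ge t_*$, or case (P) with $t_0=0$ and $\eps^s\le\nu$. Let $1\le\tau_1\le\log^2N$ and $\lambda=\max_{x,k}\Lambda_{G(x)}(k)$.

(i) For large $b$, $\sup e^{-\lambda\tau}\|w_t\|_{-b}\prec\nu$ on the window.

(ii) Fix a real Schwartz function $\phi$ and a compact set on which $k\hat\phi(k)\ne0$. Let $(x,k)$ be $\cF_{t_0}$-measurable, with $k$ in this set and
\begin{equation}\label{eq-near}
\exp\big(\tau_1[\lambda-\Lambda_{G(x)}(k)]\big)\le\kappa^{-1/8}.
\end{equation}
Then, uniformly in such choices,
\[
\Q\big(\theta>t_1,\ |w_{t_1}(\phi^x)|\le\kappa^{1/4}\nu e^{\lambda\tau_1}\big)\to0.
\]
\end{lemma}
\begin{proof}
(i) The bound holds with $Y=1$ in place of $\nu$. Lemma \ref{lem-rep}, \eqref{eq-init} and (S2) improve a bound $Y$ to $\nu+\kappa Y$, with a larger $b$. Since $\kappa$ is a fixed negative power of $N$, finitely many steps give $\nu$.

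(ii) By Lemma \ref{lem-damp}(ii), \eqref{eq-slow} and the H\"older bound on $q$, uniformly on the window and in $\psi$,
\[
\mu_t(\psi^x)=q_{t_0}(x)\int\psi+O_\prec(\kappa)|\psi|_b.
\]
In case (C) the same holds for $\tilde\mu$. Apply this with $\psi=|\nabla\phi_{t'}|^2$. Products of distinct periodic translates of $\nabla\phi^x_{t'}$ are negligible by \eqref{eq-E}. On $\{\theta>t_1\}$, outside the exceptional event, Plancherel's identity shows that $\cM_{t_1}(x)$ has quadratic variation $\varsigma^2+O_\prec(\kappa)\nu^2e^{2\lambda\tau_1}$, where
\[
\varsigma^2=\frac{n_c\sigma^2\nu^2q_{t_0}(x)}{(2\pi)^d}\int_0^{\tau_1}\!\!\int|k'|^2|\hat\phi(k')|^2e^{2\tau\Lambda_{G(x)}(k')}dk'd\tau.
\]
Here $n_c=1$ in case (P) and $n_c=2$ in case (C). Restricting the integral to $\tau\ge\tau_1-1$ and $|k'-k|\le c/\tau_1$ gives
\[
\varsigma^2\ge c\,\tau_1^{-d}\kappa^{1/4}\nu^2e^{2\lambda\tau_1}.
\]
So the quadratic variation is $\varsigma^2(1+o(1))$ in probability on $\{\theta>t_1\}$.

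Both $\varsigma$ and the initial term in \eqref{eq-rep} are measurable with respect to $\cF_{t_0}\vee\sigma(Z)$. By the Dambis--Dubins--Schwarz theorem, on $\{\theta>t_1\}$ the ratio $\cM_{t_1}(x)/\varsigma$ differs by $o(1)$ in probability from a standard normal variable independent of this $\sigma$-field. By (i) and Lemma \ref{lem-rep}, $\cE_{t_1}(x)/\varsigma\to0$ in probability. Finally $\kappa^{1/4}\nu e^{\lambda\tau_1}/\varsigma\to0$. The claim follows because the normal density is bounded.
\end{proof}

\subsection{Error estimates}

For a time interval $I$ put $\Gamma_I=\gamma\sup_{t\in I}\|K_t\|^2_\infty$. This random variable depends on the kernel and the exact filter, and not on the particles.

\subsubsection{The error below the critical gain}

\begin{theorem}\label{thm-1}
Under the assumptions of Section \ref{sec-2}, take either gain rule, a smooth $f$ and $a>0$. Let
\begin{align*}
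\mathrm{Err}_t={}&\|q_t-p_t\|_\infty+\|K^N_t-K_t\|_\infty\\
&+\eps\|u^N_t-u_t\|_\infty+|\mu_t(f)-p_t(f)|.
\end{align*}
Then, as $N\to\infty$,
\[
\P\Big(\Gamma_{[0,T]}<\sigma^2,\ \sup_{t\le T}\mathrm{Err}_t>N^a\big(\eps^s+(N\eps^d)^{-\frac12}\big)\Big)\to0.
\]
\end{theorem}
\begin{proof}
It suffices to work on $\{\Gamma_{[0,T]}<\sigma^2-\eta\}$ for a fixed $\eta>0$. Let $t_-=0$ and $w=\mu-p$. Let $\theta$ be the minimum of $\theta_p$ and the first time at which
\[
\gamma\|K_t\|_\infty^2\ge\sigma^2-\eta\quad\text{or}\quad\|q_t-p_t\|_\infty\ge\sqrt{\eps\delta}.
\]
Recall that $\sqrt{\eps\delta}/\eps\to0$ algebraically. The first bound in Lemma \ref{lem-reg}(i) and the interpolation inequality \eqref{eq-interp} give $\|q_t-p_t\|_b=o(\eps)$ before $\theta$. So $\theta$ is regular, with $\alpha=\frac12$. By Lemma \ref{lem-reg}(ii), $\|K^N_t-K_t\|_b=o(\eps)$ for every $b$. Hence $\|K^N_t\|_b+\|u^N_t\|_b\le C$, and \eqref{eq-sign} gives $\Lambda_{K^N_t(x)}(k)\le-\eta|k|^2/4$ for large $N$.

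Suppose $\sup\|w_t\|_{-b}\prec Y$ with $Y\ge\nu$; this is true for $Y=1$. We prove the same bound with $Y'=\delta+\kappa Y$ and a larger $b$.

\emph{High frequencies.} Let $\chi_0$ be a smooth even cutoff, equal to $1$ for $|k|\le1$ and to $0$ for $|k|\ge2$. Put $\ell=\eps\log N$ and $v=\chi_0(\ell D)w$. Lemma \ref{lem-damp}(i) with $\chi(k)=1-\chi_0(k\log N)$ gives
\begin{equation}\label{eq-high}
\sup\|w_t-v_t\|_{-b'}\prec Y'.
\end{equation}

\emph{Low frequencies.} Let $f_{t'}$ be the kernel of $\chi_0(\ell D)e^{\sigma^2(t-t')\Delta/2}$ centered at $x$. It satisfies
\begin{equation}\label{eq-heat}
\|\nabla^jf_{t'}\|_{L^1}\le C_j(t-t'+\ell^2)^{-j/2}.
\end{equation}
The periodization of $\nabla^jf_{t'}$ is bounded by $\ell^{-d}$ times the right side. By Lemma \ref{lem-id}, for $t<\theta$,
\begin{align*}
v_t(x)={}&w_0(f_0)+\int_0^tdM(f_{t'})\\
&+\int_0^t\big[w(g\cdot\nabla f_{t'})+R\mu(\cD f_{t'})\\
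&\qquad\ -q(h)\cdot\cC(q,f_{t'})+p(h)\cdot\cC(p,f_{t'})\big]dt'\\
&+\int_0^t\big[R\mu((K^N)^\top\nabla f_{t'})\\
&\qquad\ +\cC(q,f_{t'})-\cC(p,f_{t'})\big]\cdot dZ.
\end{align*}
Let $V_t(x)$ be the right side with the integrals stopped at $\theta$. For $n\ge2$ put $y(t)=\sup_x\|V_t(x)\|_{L^n(\Q)}$.

The first two terms are $O_\prec(\nu)$ by the Rosenthal and BDG inequalities. In the others, use $R\mu=Rw+Rp$ and $q-p=Sw-Rp$, and split $w=v+(w-v)$. By \eqref{eq-pair}, \eqref{eq-high} and \eqref{eq-heat}, the terms containing $w-v$ or $Rp$ are $O_\prec(Y')$, because $\int_0^t(t-t'+\ell^2)^{-1}dt'\le C\log N$.

Next, $Rv=R\chi_0(\ell D/2)v$. The kernel of $R\chi_0(\ell D/2)$ has $L^1$-norm at most $C(\eps/\ell)^2=C\log^{-2}N$. Since $K^N$ and $u^N$ are bounded, the Minkowski and BDG inequalities give, for every $a'>0$,
\begin{align*}
y(t)\le{}&C\int_0^t\frac{y(t')dt'}{\sqrt{t-t'}}+C\Big(\int_0^ty(t')^2dt'\Big)^{1/2}\\
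&+\frac C{\log N}\sup_{t'\le t}y(t')+CN^{a'}Y'.
\end{align*}
Multiply by $e^{-Lt}$ with a large constant $L$, take the supremum, and absorb the first three terms. Thus $V_t(x)\prec Y'$ uniformly, and (S1) gives $\sup\|v_t\|_\infty\prec Y'$. With \eqref{eq-high}, this proves the improved bound.

Finitely many iterations give $\sup\|w_t\|_{-b}\prec\delta$, hence $\sup\|q_t-p_t\|_\infty\prec\delta$. Now $\delta/\sqrt{\eps\delta}\to0$ algebraically. By \eqref{eq-init} and continuity, the second stopping condition is therefore triggered with vanishing probability. Lemma \ref{lem-reg}(ii), \eqref{eq-u} and \eqref{eq-pair} bound the other terms of $\mathrm{Err}_t$.
\end{proof}

\subsubsection{The error above the critical gain}

\begin{theorem}\label{thm-2}
Under the assumptions of Section \ref{sec-2}, take either gain rule and an interval $I=[t_-,t_+]\subset[0,T]$ with $t_-<t_+$. For every $\alpha\in(0,1)$, every sequence $\eta_N\to0$ and every $a>0$,
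\begin{align}
\P\Big(\Gamma_I>\sigma^2,\ \sup_{t\in I}\|q_t-p_t\|_{C^\alpha}\le\eta_N\Big)&\to0,\label{eq-holder}\\
\P\Big(\Gamma_I>\sigma^2,\ \sup_{t\in I}\|q_t-p_t\|_\infty\le N^{-a}\Big)&\to0.\label{eq-norate}
\end{align}
\end{theorem}
\begin{proof}
By continuity, $\{\Gamma_I>\sigma^2\}$ is a countable union of events $\{\gamma\|K_{t_0}\|_\infty^2\ge\sigma^2+2\eta\}$ with $t_0$ interior to $I$ and $\eta>0$. These events do not depend on $N$, so it suffices to treat one of them.

Choose $A$ such that $p_t\in\cQ_{\alpha,A/2}$ before $\theta_p$. Let $\theta_1$ be the minimum of $\theta_p$ and the first time from $t_-$ on at which $q_t\notin\cQ_{\alpha,A}$. Put
\[
\Omega_0=\{\theta_1>t_0,\ \gamma\|K^N_{t_0}\|_\infty^2\ge\sigma^2+\eta\}\in\cF_{t_0}.
\]
With $G=K^N_{t_0}$, on $\Omega_0$ we have $\lambda=\max\Lambda_{G(x)}(k)\ge\lambda_0$ for a constant $\lambda_0>0$. Since $G$ is bounded, all maximizing $k$ lie in a fixed compact set that does not contain $0$. Let $\tau_1=\lambda_0^{-1}\log N$.

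By \eqref{eq-Schauder}, for large $N$ the event under consideration is contained in $\Omega_1=\Omega_0\cap\{\theta_1>t_1\}$. We show that $\Q(\Omega_1)\to0$.

Introduce the copy $\tilde\mu$ of case (C), with its own $\tilde\theta_1$ and $\tilde\Omega_1$. Given $\cF_{t_0}\vee\sigma(Z)$, the two copies are independent and identically distributed. By Jensen's inequality,
\[
\Q(\Omega_1)^2\le\Q(\Omega_1\cap\tilde\Omega_1).
\]
Let $\theta=\theta_1\wedge\tilde\theta_1$ on $\Omega_0$, and $\theta=\theta_1\wedge t_0$ elsewhere. Then $\{\theta>t_1\}=\Omega_1\cap\tilde\Omega_1$. Apply Lemma \ref{lem-grow}(ii) with a Gaussian $\phi$ and a measurable maximizer $(x,k)$. On $\{\theta>t_1\}$, except with vanishing probability,
\[
|w_{t_1}(\phi^x)|>\kappa^{1/4}\nu N\ge N^{1/4}.
\]
But on the same event $|w_{t_1}(\phi^x)|\le C$, by Lemma \ref{lem-reg}(i). Hence $\Q(\theta>t_1)\to0$, which proves \eqref{eq-holder}.

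If $\|q_t-p_t\|_\infty\le N^{-a}$, the first bound in Lemma \ref{lem-reg}(i) gives $\|q_t\|_{C^1}\le C/\eps$. Thus $\|q_t-p_t\|_{C^\alpha}\le CN^{-a(1-\alpha)}\eps^{-\alpha}$, which tends to zero for small $\alpha$. So \eqref{eq-holder} implies \eqref{eq-norate}.
\end{proof}

Theorem \ref{thm-2} concerns uniform norms. The next theorem shows that the instability also reaches averages over the particles and the output of the filter.

\begin{theorem}\label{thm-3}
Under the assumptions of Section \ref{sec-2}, take the flux rule, and suppose $\beta\ge1/(2s+d)$ and $\gamma\|K_0\|_\infty^2>\sigma^2$. There is a smooth $f$ such that, for every $a>0$, with probability tending to one,
\begin{align}
\sup_t\frac1N\sum_{i=1}^N|K^N_t(X^i_t)-K_t(X^i_t)|&\ge N^{-a},\label{eq-3a}\\
\sup_t\|u^N_t\|_\infty&\ge\eps^{-1}N^{-a},\label{eq-3b}\\
\sup_t|\mu_t(f)-p_t(f)|&\ge\eps N^{-a}.\label{eq-3c}
\end{align}
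The suprema are over the times $t\le\eps^2\log^2N$ up to which $q$ has remained positive.
\end{theorem}
\begin{proof}
It suffices to prove the bounds with $10a$ in place of $a$, for $a$ so small that $\eps^{1/2}\le N^{-5a}$. We write ``w.h.p.'' for ``except with vanishing probability''.

\emph{Step 1: size of the error.} Use case (P) with $t_-=t_0=0$ and $G=K_0$. Note that $\eps^s\le\nu\le\eps$. The number $\lambda=\max\Lambda_{G(x)}(k)$ is positive and is attained at some $(x_*,k_*)$. Choose a column $j$ with $K_{0,j}(x_*)\cdot k_*\ne0$, and a function $f$ with $\nabla f=F_j[p_0]$.

Define $\tau_1$ and $\alpha$ by
\[
\nu e^{\lambda\tau_1}=N^{-a},\qquad\eps^\alpha=N^{-a/2},
\]
so that $\kappa=N^{-a/8}$ and $\tau_1$ has order $\log N$. Define $\theta$ as $\theta_1$ was defined in the preceding proof. By Lemma \ref{lem-grow}(i),
\begin{equation}\label{eq-size}
\sup_{t\le t_1+\eps^2}\|w_t\|_{-b}\prec N^{-a}.
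\end{equation}
On this interval it follows that $\|q_t-p_t\|_{C^\alpha}\prec N^{-a/2}$. Hence $\theta>t_1+\eps^2$ w.h.p.\ on $\{\theta_p=T\}$. We work on this event and this interval.

By \eqref{eq-loc} and \eqref{eq-Schauder}, $p_t$ and $K_t$ are within $C\eps^{1/2}$ of $p_0$ and $K_0$. By \eqref{eq-init} and \eqref{eq-incr} with $\ell=\eps^{1/2}$, a mollification of $\mu_t-p_0$ at scale $\ell$ is uniformly $O_\prec(\eps^{1/2})$. The kernel of $\nabla(-\Delta)^{-1}$ has $L^1$-modulus of continuity $O(\ell\log(1/\ell))$, and $q_t$ is bounded. Therefore, for every fixed smooth $f'$,
\begin{equation}\label{eq-macro}
\sup_t\big(|(\mu_t-p_0)(f')|+\|F[q_t]-F[p_0]\|_b\big)\prec\eps^{1/2},
\end{equation}
where \eqref{eq-interp} passes from the uniform norm to $\|\cdot\|_b$.

\emph{Step 2: the oscillations have a nonzero mean effect.} Put $\cI_t=R\mu_t((K^N_t)^\top\nabla f)\in\R^m$. We claim that w.h.p.
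\begin{equation}\label{eq-I}
\cI_{t_1,j}\ge N^{-3a}.
\end{equation}
By \eqref{eq-macro}, $\cI_{t_1,j}=R\mu(|\nabla f|^2/q)+O_\prec(\eps^{1/2})$. In every norm $\|\cdot\|_b$,
\[
1/q=1/p_0-Sw/p_0^2+O_\prec(N^{-2a}).
\]
Also $R\mu(|\nabla f|^2/p_0)=O(\eps^2)$, since this test function is smooth. With $\omega=|\nabla f|^2/p_0^2$, \eqref{eq-size} now gives
\[
\cI_{t_1,j}=-Rw(\omega Sw)+O_\prec(N^{-3a}).
\]

The set $U=\{k:\max_x\Lambda_{G(x)}(k)\ge\lambda/2\}$ is compact, and $\hat\rho(\hat\rho-1)>0$ on it. Take a smooth even cutoff $\chi$, equal to $1$ near $U$ and compactly supported in $\{\hat\rho(\hat\rho-1)>0\}$. Define real even Schwartz functions $\psi,\vartheta$ by
\[
\hat\psi=\chi\sqrt{\hat\rho(\hat\rho-1)},\qquad\hat\vartheta=\hat\rho(\hat\rho-1)-\hat\psi^2.
\]
Multiplication by $\omega$ commutes with convolutions at scale $\eps$ up to $O(\eps)$. Hence
\[
-Rw(\omega Sw)=\int_{\T^d}\omega(\psi_\eps*w)^2+w(\omega\,\vartheta_\eps*w)+O(\eps).
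\]
On $\operatorname{supp}\hat\vartheta$ we have $\Lambda_{G(x)}\le\lambda/2$. Apply Lemma \ref{lem-rep} to $\vartheta$ and its derivatives, with $\lambda/2$ in place of $\lambda$ and $Y=\nu e^{\lambda\tau_1/2}$. This gives
\[
\|\vartheta_\eps*w_{t_1}\|_b\prec\nu e^{\lambda\tau_1/2}+\kappa N^{-a}\le2\kappa N^{-a}.
\]
So the second term is $O_\prec(\kappa N^{-2a})$.

On a small fixed ball $\mathcal B$ around $x_*$, the function $\omega$ is bounded below by a positive constant and \eqref{eq-near} holds with $k=k_*$. By Lemma \ref{lem-grow}(ii), Fubini's theorem and Markov's inequality, w.h.p.\ $|\psi_\eps*w_{t_1}|\ge\kappa^{1/4}N^{-a}$ on half of $\mathcal B$. So the first term is at least $c\kappa^{1/2}N^{-2a}$. It dominates all the errors, and \eqref{eq-I} follows.

\emph{Step 3: the gain.} The BVP gives $\cI_{t,j}=\mu_t(K^N_{t,j}\cdot\nabla f)-\cC_j(q_t,f)$ and $\cC_j(p_0,f)=p_0(K_{0,j}\cdot\nabla f)$. By \eqref{eq-macro},
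\[
\cI_{t,j}=\mu_t\big((K^N_{t,j}-K_{t,j})\cdot\nabla f\big)+O_\prec(\eps^{1/2}).
\]
Together with \eqref{eq-I}, this proves \eqref{eq-3a}.

\emph{Step 4: the control.} Let $F=F[q_{t_1}]$. The Schauder estimate gives $\|F\|_{C^1}\le C$. Therefore
\[
u^N=-FF^\top\nabla q/(2q^3)+O(1).
\]
At $x_*$ we have $\eps F_j\cdot\nabla q=-w(\phi^{x_*})+O_\prec(\eps^{1/2})$, where $\phi=\nabla f(x_*)\cdot\nabla\rho$. Since $\hat\phi(k_*)\ne0$, Lemma \ref{lem-grow}(ii) gives $\eps|F^\top\nabla q|\ge N^{-2a}$ there w.h.p. Using $\eps|\nabla q|\le C$, we obtain
\[
|FF^\top\nabla q|\ge|F^\top\nabla q|^2/|\nabla q|\ge c\,\eps^{-1}N^{-4a}.
\]
This proves \eqref{eq-3b}.

\emph{Step 5: the output.} Put $\Delta=\eps^2N^{-10a}$ and $t_2=t_1+\Delta$. By \eqref{eq-incr} with $\ell=\eps$, (S2) and Lemma \ref{lem-reg}(ii), $\cI_t-\cI_{t_1}\prec N^{-5a}$ uniformly on $[t_1,t_2]$.

In the equation for $w_t(f)$, the drift is $O(1/\eps)$ and $M(f)$ has quadratic variation rate $O(1/N)$. By \eqref{eq-id} and \eqref{eq-macro}, the coefficient of $dZ$ is $\cI_t+O_\prec(\eps^{1/2})$. Hence
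\[
w_{t_2}(f)-w_{t_1}(f)=\cI_{t_1}\cdot(Z_{t_2}-Z_{t_1})+O_\prec(N^{-5a}\sqrt\Delta).
\]
Given $\cF_{t_1}$, the first term is Gaussian with variance $|\cI_{t_1}|^2\Delta$. By \eqref{eq-I}, its modulus exceeds $N^{-4a}\sqrt\Delta=\eps N^{-9a}$ w.h.p. So $|w_t(f)|\ge\eps N^{-10a}$ at $t_1$ or at $t_2$, which proves \eqref{eq-3c}.
\end{proof}

\subsection{Classification of the kernels}

\begin{corollary}\label{cor}
Let $\rho$ be a radial Schwartz kernel of order $s\ge2$ on $\R^d$. Take $\eps=N^{-1/(2s+d)}$ and the flux rule. The following are equivalent, where (b)--(e) are required for every model on $\T^d$ and every $T$, uniformly in $t\le T$.
\begin{enumerate}
\item[(a)] $0\le\hat\rho\le1$.
\item[(b)] $q_t\to p_t$ in $C^1$, in probability.
\item[(c)] $(K^N_t,u^N_t)\to(K_t,u_t)$ uniformly, in probability.
\item[(d)] The average gain error over the particles is $O_\P(N^{-a})$ for some $a>0$.
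\item[(e)] $\mu_t(f)-p_t(f)=O_\P(N^{-\frac s{2s+d}+a})$ for all smooth $f$ and all $a>0$.
\end{enumerate}
For the gradient rule, (a) and (b) are equivalent and imply (c)--(e).
\end{corollary}
\begin{proof}
Condition (a) says that $\gamma=0$. Then Theorem \ref{thm-1} gives (c)--(e), and with \eqref{eq-interp} it gives (b), because $\delta/\eps\to0$ algebraically.

If $\gamma>0$, take a nonconstant $h$. Then $K_0\ne0$, and $K_0$ does not depend on $\sigma$. Choose $\sigma^2<\gamma\|K_0\|_\infty^2$. Theorem \ref{thm-2} contradicts (b), and Theorem \ref{thm-3} contradicts (c)--(e).
\end{proof}

\section{Examples}\label{sec-4}

\begin{example}[Gaussian-based kernels]
For even $s$, the radial form of the Gaussian-based kernel of \cite{WS} is given by
\[
\hat\rho(k)=e^{-|k|^2/2}\sum_{j<s/2}\frac{(|k|^2/2)^j}{j!}\in(0,1].
\]
It has order $s$ and $\gamma=0$. At the optimal bandwidth, the closed-loop gain error is therefore at most $N^{-s/(2s+d)+o(1)}$ for every model. For $d=1$ and $s=2$ this is the exponent $2/5$ of \cite{WSL}, now for the gain itself and for the interacting particles.
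\end{example}

\begin{example}[Smoothed Epanechnikov kernels]
Let $d=1$ and $\rho_E(y)=\frac34(1-y^2)_+$. Among nonnegative kernels, it minimizes the asymptotic mean integrated squared error for independent samples. Its transform is $3(\sin k-k\cos k)/k^3$, which equals $-3/(4\pi^2)$ at $k=2\pi$.

An even Schwartz probability density within $L^1$-distance $10^{-3}$ of $\rho_E$ thus has $\hat\rho(2\pi)<-0.0749$, and so $\gamma>0.08$. Any gain above $3.6\sigma$ is then supercritical.

For instance, let $p_0=1$ and $h(x)=c\cos2\pi x$. Then $K_0=-\frac c{2\pi}\sin2\pi x$, and Theorem \ref{thm-3} applies for $c\ge23\sigma$. With $\eps=N^{-1/5}$, the maximal error in the conditional expectation of $h$ is at least $N^{-1/5-o(1)}$. On the same model the Gaussian kernel achieves $N^{-2/5+o(1)}$.
\end{example}

\section{Conclusions and future works}\label{sec-5}

For independent samples, the order of a kernel determines its rate. In the running FPF there is a second condition, $\gamma|K|^2<\sigma^2$. For smooth models on the torus and radial Schwartz kernels, the uniform error of the density estimator keeps the independent-sample exponent below this threshold, and has no algebraic decay above it. The threshold is absent exactly when $0\le\hat\rho\le1$, and such kernels exist in every even order.

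Several questions remain open. The lower bounds do not decide whether $\mu_t$ still converges weakly, at a slower rate, above the threshold. The case $\Gamma_I=\sigma^2$ is not covered. Neither are kernels of finite smoothness, including the Epanechnikov kernel itself. An extension to $\R^d$, with the Hermite truncation of \cite{WSL}, would also require control of the sparsely populated tails.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-reg}]
Suppose $\|f\|_j\le C_jN$ for all $j$. The Landau--Kolmogorov inequality $\|f\|_b\le C\|f\|_\infty^{1-b/j}\|f\|_j^{b/j}$, with $j$ large, gives for all $a,D>0$
\begin{equation}\label{eq-interp}
\|f\|_b\le CN^a\|f\|_\infty+CN^{-D}.
\end{equation}

\textbf{Part (i).} Let $\psi(y)=(1+|y/L|^2)^{-(d+1)/2}$. Since $\int\rho=1$ and $\rho$ decays rapidly, $|\rho*\psi-\psi|\le C\psi/L$. Fix $L$ such that $\psi\le2\rho*\psi$. As $\mu_t\ge0$,
\[
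\mu_t(\psi^x)\le2q_t(\psi^x)\le C\|q_t\|_\infty.
\]
This bounds $\|\mu_t\|_{-b}$, and hence $\|q_t\|_b$.

By \eqref{eq-Schauder}, $\|K^N_t\|_{C^\alpha}\le C$ and $\|K^N_t\|_{C^j}\le C_j\eps^{-j-1}$. Interpolation between these norms, with $j$ large, gives $\eps^i\|\nabla^iK^N_t\|_\infty\le C_i\eps^{\alpha/2}$ for each $i\ge1$. The bound on $u^N_t$ follows from \eqref{eq-u}.

\textbf{Part (ii).} For $q_t-\tilde q$, use \eqref{eq-interp}. For the gains, \eqref{eq-Schauder} with any exponent $\alpha'\in(0,\alpha]$ gives
\[
\|K^N_t-\sK[\tilde q]\|_\infty\le C\eps^{-\alpha'}\|q_t-\tilde q\|_{d+1}.
\]
Take $\alpha'$ small and apply \eqref{eq-interp} again.

\textbf{Part (iii).} By (i), $\mu_t(|\nabla^j\phi_\ell(x-\cdot)|)\le C\ell^{-j}|\phi|_{d+3}$ for $j\le2$. Normalize $|\phi|_{d+3}=1$. By It\^o's formula, $\phi_\ell*\mu_t(x)$ has drift $O(\eps^{-1}\ell^{-1})$ and quadratic variation rate $O(\ell^{-2})$. BDG and (S1) give \eqref{eq-incr}.

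Now take a fixed $\phi$ of integral one and $\ell=\eps^{1/2}$. Then
\[
\|q_t-\phi_\ell*\mu_t\|_\infty\le C(\ell^\alpha+\eps/\ell).
\]
With \eqref{eq-incr}, this gives $\sup\|q_t-q_{t'}\|_\infty\prec\eps^{\alpha/2}$. Interpolation with the $C^\alpha$ bound gives $\sup\|q_t-q_{t'}\|_{C^{\alpha/2}}\prec\kappa$. Finally, \eqref{eq-Schauder} with exponent $\alpha/2$ proves \eqref{eq-slow}.
\end{proof}

\end{document}
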